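# THE CRITICAL CONSTANT FOR FIXED POINTS OF ORDER LIPSCHITZ OPERATORS ON $L_1$, WITH APPLICATIONS TO MULTIPLIER RULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An operator $F$ in a Banach lattice is order Lipschitz with bound $k\ge0$ if $|F(x)-F(x')|\le k\|x-x'\|$. In $L_1[0,1]$, all such self-mappings of nonempty closed bounded convex sets are shown to have approximate fixed points if and only if $\|k\|_1\le2$. They have fixed points if $\|k\|_1<2$. The main step is a counterexample for every $k$ of norm greater than $2$. For a constraint $v=h(v,u)$ in $L_1$, where $h$ has bound $k$ and is Fréchet differentiable at the optimal point, the Fritz John rule holds with the derivative in place of the generalized gradient if $\|k\|_1<2$. It can fail whenever $\|k\|_1>2$. Two-sided estimates are obtained for $L_p$ and for order complete Banach lattices.

*Mathematics subject classification*: Primary 47H10; Secondary 46B42, 49J52, 90C48.

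## 1. Introduction and summary

Clarke's generalized gradient was extended to mappings into order complete vector lattices by Kusraev [11], Papageorgiou [16] and Reiland [17, 18], among others. Reiland [17, Theorem 2 and Example 6] derives a multiplier rule for infinite dimensional order Lipschitz equality constraints, under a qualification involving the contingent cone of the feasible set. He also suggests [17, Section 2.2] that other closed convex sets of operators might take the place of the generalized gradient.

We ask how small such a substitute can be. The extreme choice is the Fréchet derivative at the optimal point, when it exists. For finitely many continuous equality constraints this choice gives a Fritz John rule with no qualification at all, as Halkin [7] showed by means of Brouwer's theorem; see Ioffe [8] for a nonsmooth version. For operator constraints one usually assumes more, such as continuity of the derivative at the point (see Bachir and Blot [4]). Whether an order Lipschitz condition can serve instead depends on whether Schauder's theorem holds for order Lipschitz operators, which need not be compact.

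For Lipschitz conditions in norm the answer is classical. Following the examples of Kakutani [9] and Klee [10], Lin and Sternfeld [12] proved that every noncompact closed bounded convex set in a Banach space has a Lipschitz self-mapping without approximate fixed points. Averaging with the identity brings the Lipschitz constant as close to $1$ as desired. Alspach [1] found a fixed point free isometry of a weakly compact convex set in $L_1$. For a different class, the uniformly Lipschitzian mappings in Hilbert space, the critical constant $\pi/2$ was recently found by Ma [13]. These results do not determine the critical constant for order Lipschitz operators. In particular, averaging is unavailable, because the identity of $L_1$ is not order Lipschitz.

We show that in $L_1$ the critical constant is $2$. Existence below $2$ is a short application of Darbo's theorem. The main contribution is the matching example. The idea of driving a fixed point to infinity along a closed ray is due to Klee and to Lin and Sternfeld. What is new is a way of doing so with arbitrarily small loss in the order Lipschitz bound.

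Section 2 states the results and contains two short proofs. Section 3 gives the construction and the remaining proofs. Section 4 summarizes and lists the cases left open.

## 2. Main results

**2.1. FIXED POINTS.** Throughout, $V$ is a real order complete Banach lattice, $X$ is a real Banach space, and $L_p=L_p[0,1]$ with $1\le p<\infty$.

DEFINITION 1. Let $D\subseteq X$ and $k\in V_+$. A mapping $F:D\to V$ *has bound* $k$ if $|F(x)-F(x')|\le k\|x-x'\|$ for all $x,x'\in D$.

A mapping is order Lipschitz at a point in the sense of [17, Definition 1] exactly when it has some bound near that point. One implication is noted in [17]. For the other, suppose the difference quotients lie in $[m,M]$ for all directions of norm at most $r$. Using the direction $r(x'-x)/\|x'-x\|$ gives the local bound $r^{-1}(|m|\vee|M|)$.

DEFINITION 2. An element $k\in V_+$ has the *fixed point property* if every self-mapping $F$ with bound $k$ of a nonempty closed bounded convex set $D\subseteq V$ has a fixed point. It has the *approximate fixed point property* if $\inf_{x\in D}\|x-F(x)\|=0$ for all such $D$ and $F$.

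For a nonempty bounded set $A$, let $\beta(A)$ be the supremum of those $r\ge0$ for which $A$ contains a sequence with $\|x_n-x_m\|\ge r$ whenever $n\ne m$. This is Istrăţescu's measure of noncompactness. It is unchanged by taking closed convex hulls, so Darbo's theorem [5] holds for it [2, 3]: *a continuous self-mapping $F$ of a nonempty closed bounded convex set $D$ has a fixed point if there is $q<1$ such that $\beta(F(A))\le q\beta(A)$ for all nonempty $A\subseteq D$.* We write $\beta_k=\beta([0,k])$.

PROPOSITION 1. *If $F$ has bound $k$, then $\beta(F(A))\le\beta_k\beta(A)$ for bounded $A$. Hence $k$ has the fixed point property if $\beta_k<1$, and the approximate fixed point property if $\beta_k\le1$.*

PROOF. Let $x_n\in A$ satisfy $\|F(x_n)-F(x_m)\|\ge r$ for $n\ne m$, and let $d>\beta(A)$. By Ramsey's theorem we may assume that $\|x_n-x_m\|\le d$ for all $n,m$. Then $u=\inf_nF(x_n)$ exists and every $F(x_n)$ lies in $u+[0,dk]$. Thus $r\le d\beta_k$, which proves the inequality. If $\beta_k<1$, apply Darbo's theorem to $F$. If $\beta_k=1$, apply it to $(1-\varepsilon)F+\varepsilon x_0$, where $x_0\in D$ and $0<\varepsilon<1$. ∎

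PROPOSITION 2. *In $L_p$ one has $\beta_k=2^{-1/p}\|k\|_p$.*

PROOF. The convex function $\sum_{i<j}|a_i-a_j|^p$ attains its maximum over $[0,1]^N$ at a vertex, so it is at most $N^2/4$ there. Hence $\sum_{i<j}\|u_i-u_j\|_p^p\le N^2\|k\|_p^p/4$ for $u_1,\dots,u_N\in[0,k]$. Letting $N\to\infty$ gives the upper bound. If $k\ne0$, it is attained by the sequence $k1_{A_n}$, where the sets $A_n$ are independent and have probability $1/2$ under the density $k^p/\|k\|_p^p$. ∎

Our main example involves the constants

$$c_p=\Big(\frac4{1+3^{1-p}}\Big)^{1/p};\qquad c_1=2,\quad c_2=\sqrt3 .$$

THEOREM 1. *Let $k\in L_p$ satisfy $k\ge0$ and $\|k\|_p>c_p$. There exist $M>0$ and a mapping $F:L_p\to[-Mk,Mk]$ with bound $k$ such that $\inf_{x\in L_p}\|x-F(x)\|_p>0$.*

Restrict $F$ to $[-Mk,Mk]$. Since $c_1=2$, Theorem 1 and Propositions 1 and 2 give the exact constant in $L_1$.

COROLLARY 1. *A nonnegative $k\in L_1$ has the approximate fixed point property if and only if $\|k\|_1\le2$. It has the fixed point property if $\|k\|_1<2$, and fails it if $\|k\|_1>2$.*

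The same construction shows that $\beta_k$ decides the question in every $V$, up to an absolute factor which we have not tried to optimize.

THEOREM 2. *Let $k\in V_+$ satisfy $\beta_k>93$. There exist $M>0$ and a mapping $F:V\to[-Mk,Mk]$ with bound $k$ such that $\inf_{x\in V}\|x-F(x)\|>0$.*

REMARK. The positive part of Corollary 1 covers operators that are neither compact nor nonexpansive. An instance is $x\mapsto c\sum_n\big(\int_{I_n}x\big)r_n$, where $1<c<2$, the $I_n$ are disjoint nondegenerate intervals and the $r_n$ are the Rademacher functions.

**2.2. OPTIMALITY CONDITIONS.** An order Lipschitz mapping into $L_p$ cannot have a surjective derivative, since its derivative carries the unit ball into an order interval. We therefore consider equality constraints with a linear leading term. Let $U$ be a Banach space, give $X=V\times U$ the sum norm, and consider the problem

$$\text{(P)}\qquad\text{minimize } f(v,u)\quad\text{subject to}\quad g(v,u):=v-h(v,u)=0 .$$

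Here $h:X\to V$, and $f$ is real-valued and Lipschitz near the point $\bar x$ under consideration. We denote Clarke's generalized gradient by $\partial f(\bar x)$.

THEOREM 3. *Let $\bar x$ be a local solution of* (P). *Suppose that $h$ is Lipschitz near $\bar x$ and Fréchet differentiable at $\bar x$, and that $|h(v,u)-h(v',u)|\le k\|v-v'\|$ near $\bar x$, where $\beta_k<1$. Then there exist $\lambda\ge0$ and $\mu\in V^*$, not both zero, such that*

$$0\in\lambda\,\partial f(\bar x)+\mu\circ g'(\bar x).\tag{2.1}$$

*If $g'(\bar x)$ is surjective, one may take $\lambda=1$.*

THEOREM 4. *Let $V$ and $k$ satisfy the hypothesis of Theorem 1 or of Theorem 2. There is a problem* (P), *with $U=\mathbb R$, $f$ continuous and linear, and solution $\bar x=0$, such that $h$ has bound $k$ near $0$ and has Fréchet derivative $0$ at $0$, but* (2.1) *holds only for $\lambda=0$, $\mu=0$.*

Thus in $L_1$ the rule (2.1) is valid when $\|k\|_1<2$ and can fail whenever $\|k\|_1>2$. In the latter range, no substitute for the generalized gradient that reduces to the derivative at points of Fréchet differentiability gives a Fritz John rule without further qualification.

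Note that $\beta_{ck}=c\beta_k$ for $c>0$, and that $\beta_k=0$ exactly when $[0,k]$ is compact. The preceding results therefore characterize the compactness hypothesis of [17, Theorem 1].

COROLLARY 2. *For an order complete Banach lattice $V$ the following are equivalent:*

(i) *the order intervals of $V$ are compact;*

(ii) *every $k\in V_+$ has the fixed point property;*

(iii) *Theorem 3 holds in $V$ with no restriction on $\beta_k$.*

## 3. Examples and proofs

**3.1. EXAMPLES AND PROOFS FOR SECTION 2.1.** Theorems 1 and 2 follow from one construction, applied to two different curves.

PROPOSITION 3. *Let $e\in V_+$, $E\in V^*$, a curve $(\xi_t)_{t\in\mathbb R}$ in $V$, and positive numbers $\gamma,C_0,K_0$ be given. Suppose that $Ee=1$, $\|E\|\le K_0$, and*

$$|\xi_t|\le e,\qquad E\xi_t=0,\qquad\|\xi_t\|=\gamma,\qquad|\xi_t-\xi_{t'}|\le C_0|t-t'|\,e\tag{3.1}$$

*for all $t,t'$. Suppose also that*

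$$|s|+|\sigma|+|\sigma'|\le K_0\|se+\sigma\xi_t+\sigma'\xi_{t'}\|\tag{3.2}$$

*for all real $s,\sigma,\sigma'$ whenever $t-t'$ is a nonzero integer. Then for every $K>K_0$ there exist $M>0$ and $F:V\to[-Me,Me]$ with bound $Ke$ such that $\inf_x\|x-F(x)\|>0$.*

The following picture may help. The half-planes

$$H_t=\{se+\sigma\xi_t:\ s\in\mathbb R,\ \sigma\ge0\},$$

with $t$ in one coset of $\mathbb Z$, are the pages of a book with spine $\mathbb Re$. We map each $x$ into one such book. The coset is determined by the argument of a slowly varying complex number $\zeta(x)$, so one circuit of $\zeta$ around the origin turns each page into the next. A small drift along the resulting spiral removes the fixed points.

PROOF. Fix $K_1>K_0$ and $\delta\in(0,1)$ with $(1+2\delta)K_1<K$. We shall choose first $\eta>0$ and then $\kappa>0$ small. Constants denoted by $C$ depend on neither, and constants denoted by $C_\eta$ do not depend on $\kappa$. Put

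$$\nu(x)=\gamma^{-1}\|x-(Ex)e\| .$$

This function is Lipschitz. At the point $x=se+\sigma\xi_t$ of $H_t$ we have $Ex=s$ and $\nu(x)=\sigma$.

*Step 1: two families of functionals.* By (3.2), the functions $s\pm\sigma$ are $K_1$-Lipschitz on $H_t$. Their McShane extensions [14] are

$$\varphi_t(x)=\sup_{s\in\mathbb R,\ \sigma\ge0}\{s+\sigma-K_1\|x-se-\sigma\xi_t\|\},$$

$$\psi_t(x)=\inf_{s\in\mathbb R,\ \sigma\ge0}\{s-\sigma+K_1\|x-se-\sigma\xi_t\|\}.$$

They are $K_1$-Lipschitz on $V$, and on $H_t$ they equal $s+\sigma$ and $s-\sigma$ respectively. Since $(Ex)e\in H_t$,

$$|\varphi_t(x)-Ex|\le K_1\gamma\nu(x),\qquad|\psi_t(x)-Ex|\le K_1\gamma\nu(x).\tag{3.3}$$

If $t-t'$ is a nonzero integer, then (3.2) and the triangle inequality give

$$(s+\sigma)-(s'-\sigma')\le K_1\|x-se-\sigma\xi_t\|+K_1\|x-s'e-\sigma'\xi_{t'}\| .$$

Hence

$$\varphi_t\le\psi_{t'}\qquad(t-t'\in\mathbb Z\setminus\{0\}).\tag{3.4}$$

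We also have, for all real $t,t'$,

$$|\varphi_t(x)-\varphi_{t'}(x)|+|\psi_t(x)-\psi_{t'}(x)|\le C\nu(x)|t-t'|.\tag{3.5}$$

To see this, note that $\varphi_t(x+ce)=\varphi_t(x)+c$. So we may assume $Ex=0$, and then $\|x\|=\gamma\nu(x)$. The expression under the supremum is at most $K_1\|x\|-(K_1/K_0-1)(|s|+\sigma)$, and it equals $-K_1\|x\|$ at $s=\sigma=0$. For every $t$, the supremum may therefore be restricted to $\sigma\le C\nu(x)$. Each remaining expression is $C\nu(x)$-Lipschitz in $t$ by (3.1). The argument for $\psi_t$ is the same.

*Step 2: the slow variable.* Put $\nu_0=\exp(-8/\eta)$ and

$$\zeta(x)=\eta Ex+i\big(5+\eta\log\max\{\nu(x),\nu_0\}\big),\qquad\rho(x)=|\zeta(x)| .$$

Then $\operatorname{Im}\zeta(x)\ge-3$, with equality exactly when $\nu(x)\le\nu_0$. If $\rho(x)\le5$, then $\nu(x)\le1$ and $|Ex|\le5/\eta$. The mapping $\zeta$ is $C_\eta$-Lipschitz. Moreover, since $b\log(a/b)\le a-b$ for $a\ge b>0$,

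$$\nu(x')\,|\zeta(x)-\zeta(x')|\le C\eta\|x-x'\|\qquad\text{if }\nu(x')\le\min\{2,\nu(x)\}.\tag{3.6}$$

Let

$$\Theta(x)=\{t\in\mathbb R:\ \zeta(x)=-i\rho(x)\exp(2\pi it)\}.$$

This is a coset of $\mathbb Z$ whenever $\rho(x)>0$.

*Step 3: definition of $F$.* We use five bounded Lipschitz functions.

- $\chi(\rho)$ vanishes outside $[1,5]$ and interpolates linearly the values $0,\ 1,\ 1+\delta,\ 1,\ 0$ at $\rho=1,2,3,4,5$.
- $\chi_0(\rho)$ is $0$ for $\rho\le1/2$, is $1$ for $\rho\ge1$, and is affine in between.
- $m(s)$ is the point of $[-6/\eta,6/\eta]$ nearest to $s$.
- $P(\rho,t)$ is $1$ for $\rho\le5/2$, is $-\max\{-1,\min\{1,t\}\}$ for $\rho\ge3$, and is affine in $\rho$ in between.
- $Q(t)=\max\{-6,\ 4-12|t|\}$.

Writing $\rho=\rho(x)$, define

$$a(x,t)=m(Ex)+\chi(\rho)\big(\varphi_t(x)-Ex\big)+\kappa\chi_0(\rho)\big(P(\rho,t)+Q(t)\big),$$

$$b(x,t)=m(Ex)+\chi(\rho)\big(\psi_t(x)-Ex\big)+\kappa\chi_0(\rho)\big(P(\rho,t)-Q(t)\big).$$

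By (3.3), and because $\chi(\rho)>0$ implies $\nu(x)\le1$, both functions are bounded in absolute value by a constant $M$.

We have $|P|\le1$, and $Q(t)+Q(t')\le-2$ whenever $|t-t'|\ge1$. Together with (3.4) this gives

$$a(x,t)\le b(x,t')\qquad(t-t'\in\mathbb Z\setminus\{0\}).\tag{3.7}$$

Put

$$A(x)=\sup_{t\in\Theta(x)}a(x,t),\qquad B(x)=\min\Big\{A(x),\ \inf_{t\in\Theta(x)}b(x,t)\Big\}.$$

Call $t\in\Theta(x)$ *active* at $x$ if $a(x,t)>b(x,t)$. If $\rho(x)\le1/2$, nothing is active and $A(x)=B(x)=m(Ex)$. If $t$ is active, then by (3.7) every other $t'\in\Theta(x)$ satisfies

$$a(x,t')\le b(x,t)<a(x,t)\le b(x,t').$$

So an active $t$ is unique, and for it $A(x)=a(x,t)$ and $B(x)=b(x,t)$. If nothing is active, then $A(x)=B(x)$, again by (3.7). We may thus define

$$F(x)=\tfrac12\big(A(x)+B(x)\big)e+\tfrac12\big(A(x)-B(x)\big)\xi_t ,\tag{3.8}$$

where $t$ is the active value if there is one and is arbitrary otherwise. By (3.1),

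$$-Me\le B(x)e\le F(x)\le A(x)e\le Me .\tag{3.9}$$

*Step 4: $F$ has bound $Ke$.* By subdividing line segments, it suffices to prove this near each point $x_0$. If $\rho(x_0)<1/2$, then $F(x)=m(Ex)e$ near $x_0$, and the claim follows from $\|E\|\le K$.

Let $\rho(x_0)\ge1/2$. Near $x_0$, a branch of the argument gives $\theta(x)\in\Theta(x)$ with $|\theta(x)-\theta(x')|\le|\zeta(x)-\zeta(x')|$. For $n\in\mathbb Z$ put

$$a_n(x)=a(x,\theta(x)+n),\qquad b_n(x)=b(x,\theta(x)+n).$$

Take $x,x'$ near $x_0$, labelled so that $\nu(x')\le\nu(x)$, and let $d=\|x-x'\|$.

We first estimate $a_n(x)-a_n(x')$. The term containing $\kappa$ changes by at most $C_\eta\kappa d$. If $\rho(x_0)>5$, the only other term is $m(Ex)$, which changes by at most $K_1d$. If $\rho(x_0)\le5$, then near $x_0$ we have $\nu\le2$ and $m(Ex)=Ex$, so the other terms add up to

$$(1-\chi(\rho))Ex+\chi(\rho)\varphi_t(x).$$

Replacing $x$ by $x'$ with $\rho$ and $t$ held fixed changes this by at most $(|1-\chi|+\chi)K_1d\le(1+2\delta)K_1d$. Then updating $\rho$ and $t$ changes it by at most $C\nu(x')|\zeta(x)-\zeta(x')|\le C\eta d$, by (3.3), (3.5) and (3.6).

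The same estimates hold for $b_n$. Thus all $a_n$ and $b_n$, and hence $A$ and $B$, are Lipschitz on one neighborhood of $x_0$ with constant

$$K_2=(1+2\delta)K_1+C\eta+C_\eta\kappa .$$

Suppose that $\theta(x)+n$ is active at $x$ and $\theta(x')+n'$ is active at $x'$, with $n\ne n'$. By (3.9) and (3.7),

$$F(x)-F(x')\le\big(a_n(x)-b_{n'}(x')\big)e\le\big(b_{n'}(x)-b_{n'}(x')\big)e\le K_2d\,e .$$

Interchanging the two points gives $|F(x)-F(x')|\le K_2d\,e$.

In every other case there is a single $n$ such that (3.8) holds at $x$ with $\xi=\xi_{\theta(x)+n}$ and at $x'$ with $\xi'=\xi_{\theta(x')+n}$. With primes denoting values at $x'$,

$$F(x)-F(x')=(A-A')\frac{e+\xi}2+(B-B')\frac{e-\xi}2+\frac{A'-B'}2(\xi-\xi').$$

The elements $(e\pm\xi)/2$ are positive with sum $e$, so the first two terms together have modulus at most $K_2d\,e$. By (3.3), $A'-B'\le C\chi(\rho(x'))\nu(x')+8\kappa$. By (3.1) and Step 2, the last term therefore has modulus at most $(C\eta+C_\eta\kappa)d\,e$.

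Hence $F$ has bound $\big((1+2\delta)K_1+C\eta+C_\eta\kappa\big)e$. Choose $\eta$ and then $\kappa$ so that this is at most $Ke$ and so that

$$6\kappa/\nu_0<\delta/2 .\tag{3.10}$$

*Step 5: $F$ has no approximate fixed points.* Suppose that $\|x_j-F(x_j)\|\to0$. Write (3.8) as $F(x_j)=s_je+\sigma_j\xi_{t_j}$. After passing to a subsequence, $s_j\to s$ and $\sigma_j\to\sigma\ge0$. Then $Ex_j\to s$, $\nu(x_j)\to\sigma$, and

$$\zeta(x_j)\to\zeta:=\eta s+i\big(5+\eta\log\max\{\sigma,\nu_0\}\big).$$

Put $\rho=|\zeta|$.

If $\sigma=0$, then $x_j\to se$, so $F(se)=se$. But $\operatorname{Im}\zeta(se)=-3$, so $\Theta(se)$ contains some $t$ with $|t|<1/4$. This $t$ is active, since $a(se,t)-b(se,t)=2\kappa Q(t)>0$. Hence $\nu(F(se))>0$, a contradiction.

Therefore $\sigma>0$, and $t_j$ is active at $x_j$ for large $j$. This means that $a(x_j,t_j)=s_j+\sigma_j$ and $b(x_j,t_j)=s_j-\sigma_j$. Since $F(x_j)\in H_{t_j}$, Step 1 gives $\varphi_{t_j}(x_j)\to s+\sigma$ and $\psi_{t_j}(x_j)\to s-\sigma$.

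Let $t_j^*=t_j$ if $|t_j|\le2$. Otherwise let $t_j^*$ be the integer translate of $t_j$ that has the same sign and has modulus in $(1,2]$. This substitution changes none of $P(\cdot,t_j)$, $Q(t_j)$ and $\exp(2\pi it_j)$. We may assume that $t_j^*\to t$, and then

$$\zeta=\rho\sin2\pi t-i\rho\cos2\pi t .$$

Passing to the limit in the half-sum and half-difference of $a(x_j,t_j)$ and $b(x_j,t_j)$, we obtain

$$s-m(s)=\kappa\chi_0(\rho)P(\rho,t),\tag{3.11}$$

$$(1-\chi(\rho))\,\sigma=\kappa\chi_0(\rho)Q(t).\tag{3.12}$$

Suppose first that $\sigma>\nu_0$. By (3.12) and (3.10), $|1-\chi(\rho)|<\delta/2$, so $\rho\in(\frac32,\frac52)\cup(\frac72,\frac92)$. Then $m(s)=s$ and $\chi_0(\rho)=1$, and (3.11) gives $P(\rho,t)=0$. This forces $\rho>7/2$ and $t=0$, contradicting $\operatorname{Im}\zeta\ge-3$.

Suppose next that $\sigma\le\nu_0$. Then $\rho\cos2\pi t=3$ and $\rho\sin2\pi t=\eta s$. Hence $\rho\ge3$, and either $|t|>3/4$ or $|t|<1/4$.

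If $|t|>3/4$, then $Q(t)<0$. So (3.12) gives $\chi(\rho)>1$, and hence $\rho<4$. Thus $m(s)=s$, and (3.11) gives $P(\rho,t)=0$. This is impossible because $\rho\ge3$ and $t\ne0$.

If $|t|<1/4$, then $Q(t)>0$. So $\chi(\rho)<1$, and hence $\rho>4$. It follows that $t\ne0$ and that $s$ has the sign of $t$. Then $t(s-m(s))\ge0>tP(\rho,t)$, contradicting (3.11). ∎

EXAMPLE 1 (PROOF OF THEOREM 1). Let $K=\|k\|_p$ and $e=k/K$, and put $Ex=\int_{\{e>0\}}xe^{p-1}$. Then $Ee=\|E\|=1$. The probability measure with density $e^p$ is nonatomic. It therefore carries independent random variables $y$ and $\omega_n$, $n\in\mathbb Z$, with $y$ uniform on $[0,1)$ and each $\omega_n$ uniform on $\{-1,1\}$.

Choose $\varepsilon\in(0,1)$ so that $K_0:=c_p(1-\varepsilon)^{-1/p}<K$, and note that $K_0\ge1$. Let $W$ be the random continuous function on $\mathbb R$ that equals $\omega_n$ on $[n+\varepsilon,n+1]$ and is affine on $[n,n+\varepsilon]$, for each $n$. Define

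$$\xi_t=e\,W(t+y).$$

The law of $W(z)$ is symmetric and depends only on $z$ modulo $1$. Hence (3.1) holds with $C_0=2/\varepsilon$ and some $\gamma>0$.

Let $t-t'$ be a nonzero integer. For $y$ in a set of measure $1-\varepsilon$, the variables $W(t+y)$ and $W(t'+y)$ are two distinct signs $\omega_n$ and $\omega_{n'}$. Therefore

$$\|se+\sigma\xi_t+\sigma'\xi_{t'}\|_p\ge(1-\varepsilon)^{1/p}N(s,\sigma,\sigma'),$$

where $N(s,\sigma,\sigma')$ is the $L_p$ norm of the random variable $s+\sigma\omega_1+\sigma'\omega_2$, or equivalently of $s\omega_0+\sigma\omega_1+\sigma'\omega_2$. The norm $N$ is invariant under sign changes and permutations of its arguments. Averaging over permutations gives

$$N(s,\sigma,\sigma')\ge\frac{|s|+|\sigma|+|\sigma'|}3\,N(1,1,1),\qquad N(1,1,1)=\Big(\frac{3^p+3}4\Big)^{1/p}=\frac3{c_p}.$$

This proves (3.2). Proposition 3 now yields the required mapping, with bound $Ke=k$. ∎

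REMARK. The example is sharp in $L_1$ because the average of three independent signs and the average of two have the same $L_1$ norm, namely $1/2$. Two signs account for the constant in Proposition 2. The third corresponds to the spine, along which the construction must be free to move.

EXAMPLE 2 (PROOF OF THEOREM 2). Fix $b$ with $93<b<\beta_k$. We claim that the kernel of every continuous linear mapping $\Lambda:V\to\mathbb R^N$ contains some $v\in[-k,k]$ with $\|v\|=b$.

Take $b'\in(b,\beta_k)$ and a $b'$-separated sequence $u_n\in[0,k]$ such that $\Lambda u_n$ converges. The differences $d_n=u_{n+1}-u_n$ lie in $[-k,k]$, and $\Lambda d_n\to0$. The restriction of $\Lambda$ to the ideal generated by $k$ has a linear right inverse on its finite dimensional range. Hence there are $z_n$ with $\Lambda z_n=\Lambda d_n$ and $|z_n|\le\varepsilon_nk$, where $\varepsilon_n\to0$. For large $n$, the element $(d_n-z_n)/(1+\varepsilon_n)$ of $[-k,k]\cap\ker\Lambda$ has norm greater than $b$. Scaling it down proves the claim.

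Put $v_0=k$, so that $\|v_0\|\ge\beta_k>b$. Inductively choose $v_j^*\in V^*$ of norm one with $v_j^*(v_j)=\|v_j\|$, and then $v_{j+1}\in[-k,k]$ of norm $b$ annihilated by $v_0^*,\dots,v_j^*$. Let $x=\sum_{i=1}^r\alpha_iv_{j_i}$ with $j_1<\dots<j_r$. Applying $v_{j_i}^*$ gives

$$|\alpha_i|\,\|v_{j_i}\|\le\|x\|+\sum_{l<i}|\alpha_l|\,\|v_{j_l}\|,$$

and consequently

$$b\sum_i|\alpha_i|\le(2^r-1)\|x\| .\tag{3.13}$$

Relabel $v_1,v_2,\dots$ as $w(n)$, $n\in\mathbb Z$, and extend $w$ to $\mathbb R$ by linear interpolation. By (3.13) with $r=2$, we have $b/3\le\|w(z)\|\le b$. Put

$$e=k,\qquad E=\frac{v_0^*}{\|k\|},\qquad\xi_t=\frac b3\cdot\frac{w(2t)}{\|w(2t)\|}.$$

Then $Ee=1$, $\|E\|\le1/b$, and (3.1) holds with $\gamma=b/3$. Each $\xi_t$ is a nonnegative combination of at most two of the $w(n)$, with coefficient sum at least $1/3$. When $t-t'$ is a nonzero integer, $\xi_t$ and $\xi_{t'}$ involve disjoint sets of indices. So (3.13) with $r\le5$ gives (3.2) with $K_0=93/b<1$. Apply Proposition 3 with $K=1$. ∎

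**3.2. EXAMPLES AND PROOFS FOR SECTION 2.2.** The proof of Theorem 3 follows the scheme of Halkin [7], with Darbo's theorem in place of Brouwer's.

PROOF OF THEOREM 3. Put $T=g'(\bar x)$ and $Gv=h'(\bar x)(v,0)$. The positive cone is closed, so $G$ has bound $k$. Fix $q\in(\beta_k,1)$. By Proposition 1, the image of the unit ball under $G^n$ has a finite $2q^n$-net for every $n\ge1$.

By Nussbaum's formula for the essential spectral radius [15], it follows that every spectral value of $G$ of modulus greater than $q$ is isolated and has a Riesz projection of finite rank. Let $\Pi$ be the Riesz projection for the spectral values of modulus at least $1$. It is real, has finite rank and commutes with $G$. The operator $G_0=G(I-\Pi)$ has spectral radius less than $1$.

The range of $T$ contains $\ker\Pi$, because $I-G$ is invertible on that subspace. Hence the range is closed. If $T$ is not surjective, take $\lambda=0$ and any nonzero $\mu$ annihilating its range.

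Suppose that $T$ is surjective. Choose a linear mapping $R:\Pi V\to X$ with $TRz=z$, and put

$$Jw=((I-\Pi)w,0)+R\Pi w .$$

Then $TJ=I-G_0$, and $Jw=(w,0)+J_0w$ with $J_0$ of finite rank. For $y\in\ker T$ and $\tau>0$ define

$$\Phi_\tau(w)=w-\tau^{-1}g\big(\bar x+\tau(y+Jw)\big).$$

By Fréchet differentiability, $\Phi_\tau\to G_0$ uniformly on bounded sets as $\tau\to0$. Let $D$ be any closed ball about $0$, of positive radius, in an equivalent norm for which $G_0$ is a strict contraction. Then $\Phi_\tau$ maps $D$ continuously into itself for all small $\tau$.

Every sequence in $D$ has a subsequence $w_n$ along which $J_0w_n$ converges to some $z$. Along it $\Phi_\tau(w_n)-\Psi(w_n)\to0$, where $\Psi$ differs by a constant from

$$w\mapsto\tau^{-1}h\big(\bar x+\tau(y+z)+\tau(w,0)\big).$$

For small $\tau$, every such $\Psi$ has bound $k$ on $D$. Proposition 1 therefore gives $\beta(\Phi_\tau(A))\le\beta_k\beta(A)$ for nonempty $A\subseteq D$, with $\beta$ computed in the original norm. By Darbo's theorem $\Phi_\tau$ has a fixed point $w\in D$, and then $\bar x+\tau(y+Jw)$ is feasible.

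Since $D$ and $\tau$ can be taken arbitrarily small, $\ker T$ lies in the contingent cone of the feasible set at $\bar x$. For any convex cone $Z$ in that contingent cone one has $0\in\partial f(\bar x)+Z^\circ$, where $Z^\circ$ is the polar cone (Hiriart-Urruty [6, Theorem 8]; see [17, Proposition 6]). As $T$ is surjective, $(\ker T)^\circ=\{\mu\circ T:\mu\in V^*\}$. This proves (2.1) with $\lambda=1$. ∎

EXAMPLE 3 (PROOF OF THEOREM 4). The hypotheses of Theorems 1 and 2 are strict inequalities. So for some $\varepsilon>0$ there is a fixed point free mapping $F:V\to[-Mk,Mk]$ with bound $(1-\varepsilon)k$.

Let $c:[0,\infty)\to[0,1]$ be $(\varepsilon/M)$-Lipschitz, equal to $1$ on $[0,M\|k\|]$, and equal to $0$ on $[r,\infty)$ for some $r$. Then $F_1(v)=c(\|v\|)F(v)$ has bound $k$. It has no fixed point, since a fixed point would have norm at most $M\|k\|$ and would be fixed by $F$.

Put $H(v,\tau)=\tau F_1(v/\tau)$ for $\tau>0$, and $H(v,0)=0$. Each $H(\cdot,\tau)$ has bound $k$. Let $0<\tau'<\tau$. If $\|v\|\ge r\tau$, then $H(v,\tau)=H(v,\tau')=0$. Otherwise

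$$|H(v,\tau)-H(v,\tau')|\le(\tau-\tau')Mk+\tau'\|v\|\Big(\frac1{\tau'}-\frac1\tau\Big)k\le(M+r)(\tau-\tau')k .$$

The resulting estimate also holds for $\tau'=0$.

Thus $h(v,u)=H(v,u^2)$ has bound $k$ on the set where $2(M+r)|u|\le1$. Also $|h(v,u)|\le Mu^2k$, so $h$ has Fréchet derivative $0$ at the origin.

If $v=h(v,u)$ with $u\ne0$, then $v/u^2$ is a fixed point of $F_1$, which is impossible. So the origin is the only feasible point, and it solves (P) for $f(v,u)=u$. Since $g'(0)(v,u)=v$, relation (2.1) says that $\lambda u+\mu(v)=0$ for all $(v,u)$. This forces $\lambda=0$ and $\mu=0$. ∎

## 4. Summary

For order Lipschitz operators on $L_1$ with bound $k$, the value $\|k\|_1=2$ separates validity from failure of Schauder's theorem. It does the same for the multiplier rule (2.1), in which the generalized gradient of the constraint is replaced by its derivative at one point. In an order complete Banach lattice both results hold when $\beta_k<1$ and fail when $\beta_k>93$.

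Two questions are not settled here. When $\|k\|_1=2$, approximate fixed points exist, but we do not know whether fixed points must exist or whether (2.1) must hold. For $1<p<\infty$ we have located the critical value of $\|k\|_p$ only between $2^{1/p}$ and $c_p$. In $L_2$ it lies between $\sqrt2$ and $\sqrt3$.
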